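# When does weighting change the rate of convergence in functional instrumental regression?

Claude

*Autonomous unpublished manuscript*

**Abstract**

With finitely many moment conditions, the weight of a GMM estimator affects its variance but not its rate. Florens and Van Bellegem (2015) asked whether this remains true for the weighted Tikhonov estimator in functional instrumental regression. We answer the question for weights $h(\Omega)$ that are comparable to a power $\Omega^\delta$ of the moment covariance and satisfy their trace condition. We work with Gaussian homoskedastic models, under polynomial link conditions and in a stated range of smoothness. Two weights give the same rate exponent in every such model if and only if $h_1(x)-c\,h_0(x)=O(x^{-\varepsilon}\sqrt{x\,h_0(x)})$ near zero, for some $c>0$ and all $\varepsilon>0$. Otherwise each is strictly faster than the other in some model. We also find all possible exponents as functions of $\delta$: they are the lower limits of sequences of continuous functions lying between two explicit bounds. For example, in one model every rational power gives the best exponent and every irrational power gives the worst. The results concern the estimator computed with an estimated operator and an estimated weight.

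**Keywords:** functional data, instrumental variable, overidentification, Tikhonov regularization, weighting operator, lower bound.

**JEL Classification:** Primary C26; secondary C14

## 1 Introduction

An econometrician who has more instruments than parameters must decide how to weight them. In finite dimension, a poor choice costs only a constant factor. The consequences are less clear in the functional linear model

$$y=\langle z,\varphi\rangle+u,\qquad \mathbb E(uw)=0, \tag{1.1}$$

where the covariate $z$ and the instrument $w$ take values in Hilbert spaces. Recovering $\varphi$ is then an ill-posed problem, and the weight changes both the operator to be inverted and the noise.

Florens and Van Bellegem (2015), hereafter FVB, premultiply the moment equation by an estimate of $H^{-1/2}$ and apply Tikhonov regularization. They obtain the mean square rate

$$n^{-\beta/(\beta+1-\gamma)}, \tag{1.2}$$

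where $\beta$ is a regularity index and $\gamma$ a signal-to-noise index. Both depend on $H$. Their Section 4.2 asks whether the exponent in (1.2) is nevertheless the same for all admissible $H$. They obtain invariance for powers of the moment covariance $\Omega$ when all operators share their eigenfunctions, and they leave the general case open.

This paper determines how far that invariance extends. We keep the polynomial orders of magnitude of the commuting case and drop the common eigenfunctions. The models are Gaussian and homoskedastic, the smoothness lies in the range (2.1), and the weights are functions of $\Omega$ comparable to a power. In this setting the exponent in (1.2) is exact, and it does not depend on the weight under exact identification.

The two main results concern overidentified models. The first lists all the ways in which the exponent can vary with $\delta$ when $H=\Omega^\delta$. Apart from two bounds and a measurability condition, there is no restriction. In particular, moving from the identity towards the efficient GMM weight can slow the estimator by a power of $n$. The second result is a necessary and sufficient condition for two weights to have the same exponent in every model. When it fails, neither weight dominates the other. Our examples are diagonal models with a sparse set of additional valid instruments.

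Rates under link conditions are studied by Chen and Reiss (2011) and Meunier, Li, Christensen, and Gretton (2024). Johannes (2016) finds minimax rates in (1.1) under stationarity, where the operators are diagonal in the Fourier basis. The closest work on weighting is Florens and Sokullu (2024), who derive a risk-minimizing weight that involves the unknown solution. In finite dimension, Bryan, Zhou, and Li (2024) characterize the weights that improve the determinant of the least squares covariance for every design, and fractional powers are among them. To our knowledge, neither of our two characterizations has appeared before. The constructions use the familiar decay of inverses of band matrices (Demko, Moss, & Smith, 1984). They are close in spirit to the example of Meyers (1963), where equivalent quadratic forms lead to solutions of different regularity.

Section 2 defines the estimator and computes its exponent. Section 3 treats powers of $\Omega$, and Section 4 compares general weights. All proofs are in the appendix.

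## 2 The model and the weighted estimator

### 2.1 Definition of the estimator

Let $\mathcal F$ and $\mathcal W$ be separable Hilbert spaces of infinite dimension. Fix an orthonormal basis $(e_j)$ of $\mathcal F$, and set $De_j=je_j$ and $\|f\|_s=\|D^sf\|$. We fix three numbers with

$$b>1/2,\qquad 2b\le p\le k-b, \tag{2.1}$$

and write

$$a=k-b,\qquad k_\delta=k-b\delta,\qquad b_\delta=b(1-\delta)=k_\delta-a,\qquad \delta^*=1-\frac1{2b}.$$

**Assumption 1.** *We observe $n$ independent copies of $(y,z,w)$ from (1.1), with $\|\varphi\|_p\le1$. The vector $(z,w,u)\in\mathcal F\times\mathcal W\times\mathbb R$ is centered Gaussian, with $\operatorname{Var}(u)=1$ and $\sigma^2:=\operatorname{Var}(u\mid z,w)>0$.*

We call the law of $(z,w,u)$ the *design*. Since $u$ and $w$ are independent, the covariance $\Omega$ of $uw$ is also that of $w$. Let $Tf=\mathbb E\{\langle z,f\rangle w\}$.

**Assumption 2.** *The operator $\Omega$ is injective, and its ordered eigenvalues are of exact order $j^{-2b}$. For every $\varepsilon>0$ there is a constant $C$ such that*

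$$C^{-1}\|f\|_{-k_\delta-\varepsilon}\le\|\Omega^{-\delta/2}Tf\|\le C\|f\|_{-k_\delta+\varepsilon}\qquad(f\in\mathcal F,\ 0\le\delta\le1). \tag{2.2}$$

A design satisfying both assumptions is *regular*. It is *strictly regular* if (2.2) also holds with $\varepsilon=0$.

The diagonal case $T=D^{-k}$, $\Omega=D^{-2b}$, which FVB call the Hall and Horowitz setting, is strictly regular. Conversely, identify $\mathcal W$ with $\mathcal F$ through the eigenbasis of $\Omega$. A strictly regular design then satisfies the norm equivalences in Assumption 12 of FVB. Only the requirement on the eigenfunctions of $T$ is missing.

**Assumption 3.** *The function $h:(0,\infty)\to(0,\infty)$ is such that $s\mapsto\log h(e^s)-\delta s$ is bounded and Lipschitz, for some $\delta\in[0,\delta^*)$.*

We call such a function a *weight of order $\delta$*, and put $H=h(\Omega)$. The restriction $\delta<\delta^*$ is equivalent to $\operatorname{tr}(H^{-1}\Omega)<\infty$, which is the trace condition in Assumption 7 of FVB.

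Let $\Omega_n$, $T_n$ and $Y_n$ be the sample means of $w_i\otimes w_i$, $\langle z_i,\cdot\rangle w_i$ and $y_iw_i$. For any sequence $0\le\rho_n\le1/n$, set

$$H_n=h(\Omega_n+n^{-1/2}I),\qquad B_n=(\rho_nI+H_n)^{-1}H_n^{1/2}.$$

The generalized estimator of FVB is

$$\hat\varphi_\alpha=(\alpha I+T_n^*B_n^2T_n)^{-1}T_n^*B_n^2Y_n. \tag{2.3}$$

To compare weights, we give each its best deterministic regularization parameter:

$$R_n(h)=\inf_{\alpha>0}\ \sup_{\|\varphi\|_p\le1}\mathbb E\|\hat\varphi_\alpha-\varphi\|^2,\qquad r(h)=\liminf_{n\to\infty}\frac{-\log R_n(h)}{\log n}.$$

Thus the *exponent* $r(h)$ is the supremum of the numbers $r$ for which $R_n(h)=O(n^{-r})$. The design does not depend on $n$.

### 2.2 Asymptotic mean square convergence

Define

$$K=H^{-1/2}T,\qquad A=K^*K,\qquad\Gamma=H^{-1}\Omega,\qquad L_\alpha=(\alpha I+A)^{-1}K^*.$$

Write $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. The variance at resolution $m\geq 1$ and its growth exponent are

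$$V(m)=\|L_\alpha\Gamma^{1/2}\|_{\rm HS}^2\quad\text{at }\alpha=m^{-2k_\delta},\qquad v(h)=\limsup_{m\to\infty}\frac{\log V(m)}{\log m}.$$

Let $\kappa_j$ be the singular values of $K$, and $\chi_j\in\mathcal W$ the corresponding singular vectors. The indices in (1.2) are $\beta=p/k_\delta$ and

$$\gamma=\sup\Big\{t\ge0:\sum_j\kappa_j^{-2t}\langle\Gamma\chi_j,\chi_j\rangle<\infty\Big\}.$$

**Theorem 2.1.** *For every regular design and every weight $h$ of order $\delta$,*

$$r(h)=\frac{2p}{2p+v(h)}=\frac{\beta}{\beta+1-\gamma}.$$

*Moreover,*

$$r_-(\delta):=\frac{p}{p+k_\delta}\ \le\ r(h)\ \le\ r_+:=\frac{2p}{2p+2a+1}.$$

A difference between two values of (1.2) is therefore a difference between actual risks. The number $r_+$ is the usual minimax exponent for smoothness $p$ and degree of ill-posedness $a$ (Chen & Reiss, 2011). The lower bound $r_-(\delta)$ is strictly smaller, and increases to $r_+$ as $\delta\uparrow\delta^*$.

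### 2.3 A discussion on overidentification

Say that a design is *exactly identified* if $\Omega^{-1/2}T$ has dense range. This means that no nonzero linear instrument is uncorrelated with $z$.

**Proposition 2.1.** *In an exactly identified regular design, $r(h)=r_+$ for every weight $h$.*

Invariance thus does not require common eigenfunctions. The next two sections show what happens when there are surplus instruments, which is the case GMM weighting is meant for.

## 3 Powers of the covariance operator

### 3.1 The attainable rates

The *profile* of a design is the function $\delta\mapsto r(x^\delta)$ on $[0,\delta^*)$. Since a larger $\delta$ is closer to efficient weighting, one might expect profiles to be nondecreasing, or at least continuous. Neither is true.

**Theorem 3.1.** *Let $r$ be a real function on $[0,\delta^*)$.*

*(a) It is the profile of a regular design if and only if $r_-(\delta)\le r(\delta)\le r_+$ for all $\delta$ and $r$ is the pointwise lower limit of a sequence of continuous functions.*

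*(b) Suppose that $r$ is continuous and satisfies these bounds. On each compact subinterval of $[0,\delta^*)$, it is a uniform limit of profiles of strictly regular designs.*

Both bounds in Theorem 2.1 are therefore sharp. Knowing the exponent at finitely many values of $\delta$ gives no further information about the others.

**Corollary 3.1.** *Each of the following profiles belongs to a regular design:*

1. *$r(0)=r_+$, and $r(\delta)=r_-(\delta)$ for all $\delta\in(0,\delta^*)$;*
2. *$r(\delta)=r_+$ for rational $\delta$, and $r(\delta)=r_-(\delta)$ for irrational $\delta$.*

### 3.2 Illustration

Take $b=2$, $k=6$ and $p=4$. Then $\delta^*=3/4$, $r_+=8/17$ and $r_-(\delta)=2/(5-\delta)$. In the first design of the corollary, the unweighted estimator has exponent $8/17$. Weighting with $\Omega^{1/4}$ lowers it to $8/19$.

The construction starts from the diagonal model and selects coordinates $J,Jq,Jq^2,\dots$. For each consecutive pair, it adds an instrument correlated with both. An error in one coordinate then passes to the next. Along this chain, the large noise of a low-frequency instrument can reach a high-frequency coordinate, where inversion amplifies it.

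Each selected coordinate also receives two instruments of its own, with very different variances. Away from a chosen value of $\delta$, one of the two gets a large weight and stops the transmission. Near the chosen value, neither does. A chain thus creates a narrow dip in the profile, and the general profile is built from such dips.

This is compatible with the determinant comparison of Bryan et al. (2024), because our loss is a trace. Their Corollary 2 states a trace version as well. The finite chains in Lemma A.5, with $\alpha\to0$, show that such a version needs a normalization of the regressors.

## 4 General weights

### 4.1 A criterion for invariance

Call two weights $h_0$ and $h_1$ *equivalent* if there is a $c>0$ such that, for every $\varepsilon>0$,

$$|h_1(x)-c\,h_0(x)|=O\big(x^{-\varepsilon}\sqrt{x\,h_0(x)}\big)\qquad\text{as }x\to0. \tag{4.1}$$

This holds exactly when the weights have the same order $\delta$ and $h_1/h_0=c+O(x^\theta)$ for every $\theta<(1-\delta)/2$. In particular, the relation is symmetric.

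**Theorem 4.1.** *Let $h_0$ and $h_1$ satisfy Assumption 3.*

*(a) If they are equivalent, then $r(h_0)=r(h_1)$ in every regular design.*

*(b) If they are not, then $r(h_0)>r(h_1)$ in some strictly regular design, and $r(h_1)>r(h_0)$ in another.*

For example, the weights $1$ and $1+\min(x,1)^\theta$, with $\theta>0$, have the same exponent in every regular design if and only if $\theta\ge1/2$. The weights $x^\delta$ and $x^\delta\{1+1/\log(e+1/x)\}$ can have different exponents, although their ratio tends to one.

### 4.2 The size of the loss

Since $r(h)$ is a lower limit, a small exponent may reflect poor performance only along a subsequence of sample sizes. For many pairs of weights, nearly the largest possible loss occurs at all large sample sizes.

**Proposition 4.1.** *Let $h_0$ and $h_1$ be weights of orders $\delta_0$ and $\delta_1$. Suppose that $\delta_0\ne\delta_1$, or that $h_1/h_0$ is a nonconstant periodic function of $\log x$. For every $\eta>0$, there is a strictly regular design in which $r(h_0)=r_+$ and*

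$$R_n(h_1)\ge n^{-r_-(\delta_1)-\eta}\qquad\text{for all large }n.$$

This applies to $h_0=1$ and $h_1(x)=1+0.01\cos(\log x)$. With the parameters of Section 3.2, changing the weight of each moment by at most one percent moves the exponent from $8/17$ to nearly $2/5$.

The range of $p$ in (2.1) is used only to pass from the variance to the risk of (2.3). The constructions concern $\gamma$, which does not involve $p$. We do not treat weights that fail to commute with $\Omega$, or orders $\delta\ge\delta^*$.

## APPENDIX

## A Lemmas and proofs

The symbol $\lesssim$ denotes inequality up to a constant, and operators are ordered as quadratic forms. A bound by $m^{s+o(1)}$ means a bound by $C_\varepsilon m^{s+\varepsilon}$ for every $\varepsilon>0$, and similarly for lower bounds. We use two standard facts: inversion reverses the order of positive invertible operators, and $0\le X\le Y$ implies $X^\theta\le Y^\theta$ for $0\le\theta\le1$ (Löwner–Heinz).

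Put $T_1=\Omega^{-1/2}T$. The definitions and (2.2) give, for every $\varepsilon>0$,

$$K=\Gamma^{1/2}T_1,\qquad D^{-2k_\delta-2\varepsilon}\lesssim A\lesssim D^{-2k_\delta+2\varepsilon}. \tag{A.1}$$

The function $V$ is nondecreasing. Hence $v(h)$ can be computed along any sequence $m_n\uparrow\infty$ with bounded ratios $m_{n+1}/m_n$.

### A.1 Proof of Theorem 2.1 and Proposition 2.1

**Lemma A.1.** *In a regular design,*

$$m^{2a+1-o(1)}\le V(m)\lesssim m^{2k_\delta},\qquad v(h)=2k_\delta(1-\gamma).$$

*Under exact identification, $v(h)=2a+1$.*

*Proof.* The upper bound follows from $\|L_\alpha\|^2\le1/\alpha$ and $\operatorname{tr}\Gamma<\infty$.

For the lower bound, let $Q=A(\alpha+A)^{-1}=T_1^*\Gamma^{1/2}L_\alpha^*$. By (2.2), $D^{a-\varepsilon}T_1^*$ is bounded. Therefore

$$V(m)\gtrsim\|D^{a-\varepsilon}Q\|_{\rm HS}^2\ge\sum_jj^{2a-2\varepsilon}\langle Qe_j,e_j\rangle^2.$$

Since $Q=I-\alpha(\alpha+A)^{-1}$, (A.1) gives $\langle Qe_j,e_j\rangle\gtrsim1$ whenever $j^{k_\delta+\varepsilon}\le m^{k_\delta}$. The lower bound follows.

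Next, write $g_j=\langle\Gamma\chi_j,\chi_j\rangle$, so that $V=\sum_j\kappa_j^2g_j/(\alpha+\kappa_j^2)^2$. For $0\le t\le1$,

$$V\le\alpha^{t-1}\sum_j g_j\kappa_j^{-2t},\qquad\sum_{\alpha/2<\kappa_j^2\le\alpha}g_j\le8\alpha V.$$

Since $v(h)>0$, the first inequality gives $\gamma<1$ and $v(h)\le2k_\delta(1-\gamma)$. Summing the second over dyadic $\alpha$ shows that $\sum g_j\kappa_j^{-2t}$ converges for $t<1-v(h)/(2k_\delta)$. This proves the identity.

Finally, suppose that $T_1$ has dense range. By (2.2),

$$|\langle\psi,T_1f\rangle|\lesssim\|T_1^*\psi\|_{a+\varepsilon}\|T_1f\|,$$

so $\|\psi\|\lesssim\|T_1^*\psi\|_{a+\varepsilon}$ for every $\psi\in\mathcal W$. It follows that

$$V\lesssim\|D^{a+\varepsilon}Q\|_{\rm HS}^2\lesssim\|D^{a+1/2+2\varepsilon}Q\|^2.$$

Set $\theta=(a+1/2+2\varepsilon)/(k_\delta-\varepsilon)$. For small $\varepsilon$ we have $\theta<1$, because $\delta<\delta^*$. By (A.1) and Löwner–Heinz, $D^{a+1/2+2\varepsilon}A^{\theta/2}$ is bounded. Thus $V\lesssim\|A^{-\theta/2}Q\|^2\le\alpha^{-\theta}$. Letting $\varepsilon\downarrow0$ gives $v(h)\le2a+1$. $\square$

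Say that a sequence of events has *overwhelming probability* if the probability of failure is $O(n^{-N})$ for every $N$. For independent copies $X_i$ of a centered Hilbert-valued variable and $t\ge2$, we use the standard inequality

$$\mathbb E\Big\|\frac1n\sum_{i=1}^n X_i\Big\|^t\le C_tn^{-t/2}\,\mathbb E\|X_1\|^t. \tag{A.2}$$

**Lemma A.2.** *Let $\tau=n^{-1/2}$, $G=H\,h(\Omega+\tau)^{-1}$ and $G_n=H^{1/2}B_n^2H^{1/2}$. Then*

$$\|G\|\lesssim1,\qquad\|G_n\|\lesssim n^{1/2},\qquad\|(G-I)\Gamma^{1/2}\|^2\lesssim\tau^{1-\delta}.$$

*For every $\varepsilon>0$, $\|G_n-G\|^2\le n^{-\delta^*+\varepsilon}$ with overwhelming probability.*

*Proof.* The first three bounds follow from $h(x)\asymp x^\delta$ and $|1-h(x)/h(x+\tau)|\lesssim\min(1,\tau/x)$.

For the last, we compare matrix entries in two eigenbases, as in the theory of double operator integrals (Birman & Solomyak, 2003). For positive invertible $X$ and $Y$, put $Z=X^{-1/2}YX^{-1/2}$ and

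$$d(X,Y)=\|Y^{1/2}X^{-1/2}-Y^{-1/2}X^{1/2}\|_{\rm HS}=\|Z^{1/2}-Z^{-1/2}\|_{\rm HS}.$$

This is comparable to $\|Z-I\|_{\rm HS}$ as soon as either quantity is small.

Take $X=\Omega+\tau$ and $Y=\Omega_n+\tau$, with eigenpairs $(x_i,\psi_i)$ and $(x'_j,\psi'_j)$. Then

$$d(X,Y)^2=4\sum_{i,j}\sinh^2\Big(\tfrac12\log\frac{x'_j}{x_i}\Big)\langle\psi_i,\psi_j'\rangle^2.$$

With $s=|\log(x'/x)|$, Assumption 3 gives $|\log\{h(x')/h(x)\}|\le\min(Cs,s+C)$. Hence $d(h(X),h(Y))\lesssim d(X,Y)$.

Now $Z-I$ is the sample covariance error of the Gaussian vector $X^{-1/2}w$. The covariance of this vector has trace $\lesssim\tau^{-1/(2b)}$. By (A.2) and Markov's inequality, $\|Z-I\|_{\rm HS}^2\le n^{-\delta^*+\varepsilon/2}$ with overwhelming probability. Up to a constant, the same bound follows for

$$\|h(X)^{1/2}H_n^{-1}h(X)^{1/2}-I\|^2.$$

Finally, $(1-Cn^{-1/2})H_n^{-1}\le B_n^2\le H_n^{-1}$ and $\|H^{1/2}h(X)^{-1/2}\|\lesssim1$. These give the claim. $\square$

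*Proof of the theorem.* Write $v=v(h)$, and set $m=n^{1/(2p+v)}$ and $\alpha=m^{-2k_\delta}$. Since $v\ge2a+1$ and $a\ge p\ge2b$,

$$n\ge m^{8b},\qquad n\alpha\ge m^{2b+1}. \tag{A.3}$$

The vectors $\tilde w_i=H^{-1/2}w_i$ are Gaussian with trace class covariance $\Gamma$. Let $\Gamma_n$, $K_n$ and $U_n$ be the sample means of $\tilde w_i\otimes\tilde w_i$, $\langle z_i,\cdot\rangle\tilde w_i$ and $u_i\tilde w_i$. Put

$$A_n=K_n^*G_nK_n,\qquad\hat E_\alpha=\alpha(\alpha+A_n)^{-1},\qquad\hat L_\alpha=(\alpha+A_n)^{-1}K_n^*G_n.$$

Then $\hat\varphi_\alpha-\varphi=-\hat E_\alpha\varphi+\hat L_\alpha U_n$.

*Estimation of the operators.* Let $S=(\alpha+A)^{-1/2}$, so that $\|KS\|\le1$. By (2.2) and (A.1), $\|T_1S\|^2\le m^{2b_\delta+o(1)}$. Combining (A.2), (A.3) and Lemma A.2, we have for each $\varepsilon>0$, with overwhelming probability,

$$\|(K_n-K)S\|^2\le m^{-2b-1+\varepsilon},\qquad\|G_n-G\|^2\le m^{-4(2b-1)+\varepsilon},\qquad\|(G-I)KS\|^2\le m^{-2b_\delta+\varepsilon}.$$

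For small $\varepsilon$, all three exponents are less than $1-2b_\delta$, which is negative. So there are a $c\in(0,1)$ and events $\mathcal E_n$ of overwhelming probability on which

$$\zeta:=\|(K_n-K)S\|+\|(G_nK_n-K)S\|\quad\text{satisfies}\quad\zeta^2\le m^{1-2b_\delta-c}.$$

The operator $F=S(A_n-A)S$ has norm at most $\zeta+\zeta^2$. Also,

$$\hat L_\alpha=S(I+F)^{-1}(G_nK_nS)^*,\qquad L_\alpha=S(KS)^*.$$

Consequently, on $\mathcal E_n$ and for large $n$,

$$\tfrac12(\alpha+A)\le\alpha+A_n\le2(\alpha+A),\qquad\|\hat L_\alpha-L_\alpha\|^2\lesssim\zeta^2/\alpha\le m^{2a+1-c}. \tag{A.4}$$

We always have $\|\hat E_\alpha\|\le1$ and $\|\hat L_\alpha\|^2\lesssim n^{1/2}/\alpha$. By Cauchy–Schwarz, the complement of $\mathcal E_n$ contributes less than any negative power of $n$ to the expectations below.

*Upper bound.* On $\mathcal E_n$, using (A.1), (A.4) and $p\le k_\delta$,

$$\|\hat E_\alpha\varphi\|^2\le\langle\hat E_\alpha\varphi,\varphi\rangle\lesssim\sup_jj^{-2p}\min(1,\alpha j^{2k_\delta+2\varepsilon})\le\alpha^{p/(k_\delta+\varepsilon)}.$$

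Moreover, $\mathbb E\|L_\alpha U_n\|^2=V(m)/n$ and $\mathbb E\|U_n\|^2=\operatorname{tr}\Gamma/n$. By (A.4), $R_n(h)\le m^{-2p+o(1)}$.

*Lower bound.* Consider any regularization parameter $\alpha'>0$. Average the risk over $\varphi=\pm j^{-p}e_j$, where $j=\lceil m\rceil$. The cross term cancels. Conditioning on all the $(z_i,w_i)$ shows that the average is at least

$$j^{-2p}\,\mathbb E\|\hat E_{\alpha'}e_j\|^2+\frac{\sigma^2}{n}\,\mathbb E\|\hat L_{\alpha'}\Gamma_n^{1/2}\|_{\rm HS}^2.$$

The first term is nondecreasing in $\alpha'$ and the second is nonincreasing. Thus $R_n(h)$ is at least the smaller of their values at $\alpha'=\alpha$.

On $\mathcal E_n$,

$$\|\hat E_\alpha e_j\|\ge\langle\hat E_\alpha e_j,e_j\rangle\ge\frac{\alpha}{2(\alpha+\langle Ae_j,e_j\rangle)}\ge m^{-o(1)},$$

and

$$\|\hat L_\alpha\Gamma_n^{1/2}\|_{\rm HS}^2\ge\tfrac12\|L_\alpha\Gamma_n^{1/2}\|_{\rm HS}^2-Cm^{2a+1-c}\operatorname{tr}\Gamma_n.$$

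Since $\mathbb E\Gamma_n=\Gamma$ and $V(m)\ge m^{2a+1-o(1)}$, we obtain, for all large $n$,

$$R_n(h)\gtrsim\min\{m^{-2p-o(1)},\,V(m)/n\}. \tag{A.5}$$

Along a subsequence, $V(m)=m^{v+o(1)}$. Hence $r(h)=2p/(2p+v)$. The rest of the theorem, and Proposition 2.1, follow from Lemma A.1. $\square$

### A.2 Chains of instruments

We specify a design by a countable list of *instruments* $(\omega_i,t_i)\in(0,\infty)\times\mathcal F$, with $\sum\omega_i<\infty$ and $\sum\|t_i\|^2/\omega_i<\infty$. Let $(\psi_i)$ be an orthonormal basis of $\mathcal W$, and let $\xi,\xi',\xi_1,\xi_2,\dots$ be independent standard normal variables. Set

$$w=\sum_i\sqrt{\omega_i}\,\xi_i\psi_i,\qquad z=\xi e_1+\sum_i\frac{\xi_it_i}{\sqrt{\omega_i}},\qquad u=\frac{\xi+\xi'}{\sqrt2}.$$

Assumption 1 holds, the covariate is endogenous, $\Omega\psi_i=\omega_i\psi_i$ and $T^*\psi_i=t_i$. Thus

$$A=\sum_i\frac{t_i\otimes t_i}{h(\omega_i)},\qquad V(m)=\sum_i\frac{\omega_i}{h(\omega_i)^2}\|(\alpha+A)^{-1}t_i\|^2. \tag{A.6}$$

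Every list will contain the *basic instruments* $(j^{-2b},j^{-k}e_j)$, $j\ge1$.

A *chain* consists of indices $j_s=Jq^s$ for $0\le s\le N$, with at most four further instruments attached to each $s$. Here $J,q\ge2$ are integers and $N$ may be infinite. We say that the chain has *size* $\Lambda\ge q$ if every instrument attached to $s$ satisfies

$$\Lambda^{-1}\le\omega j_s^{2b}\le\Lambda,\qquad\|t\|\le\Lambda j_s^{-k},\qquad t\in\operatorname{span}(e_{j_s},e_{j_{s+1}}).$$

For $s=N$, the loading $t$ must be a multiple of $e_{j_N}$.

Different chains will have disjoint indices, so $A$ is block diagonal. If a set $\mathcal I$ of coordinates spans an invariant subspace of $A$, let $V_{\mathcal I}$ be the contribution of these coordinates to the squared norms in (A.6). Write $V_{\rm ch}$ for the contribution of a whole chain. On a chain, define the tridiagonal matrix

$$M_{ss'}=(j_sj_{s'})^{k_\delta}\langle Ae_{j_s},e_{j_{s'}}\rangle.$$

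Put $c_h=\sup_x\max\{h(x)/x^\delta,\ x^\delta/h(x)\}$. In this subsection, $C$ denotes a quantity bounded by a power of $\Lambda c_h$, with an exponent that depends only on $k$ and $b$.

**Lemma A.3.** *For every chain and every weight of order $\delta$, the following hold.*

*(a) If a segment $\mathcal I=\{j_s,\dots,j_{s'}\}$ spans an invariant subspace of $A$, then*

$$V_{\mathcal I}(m)\le Cj_s^{-2b_\delta}\min(m,j_{s'})^{2k_\delta}.$$

*In particular, if $j_s\ge j_{s'}^\lambda/C$ with $0<\lambda\le1$, then $V_{\mathcal I}(m)\le Cm^{2k_\delta-2\lambda b_\delta}$.*

*(b) For every position $s$,*

$$V_{\rm ch}(j_s)\ge C^{-1}J^{-2b_\delta}j_s^{2k_\delta}\,\frac{\prod_{i<s}M_{i,i+1}^2}{\prod_{i\le s}(1+M_{ii})^2}.$$

*(c) If $|M_{s,s\pm1}|\le q^{-b}M_{ss}/4$ for all $s$, then $V_{\rm ch}(m)\le C\min(m,j_N)^{2a}$.*

*Proof.* (a) Let $P$ be the projection on the segment. The basic instruments give

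$$\|PL_\alpha\|^2\le\|P(\alpha+A)^{-1}\|\le C\min(m,j_{s'})^{2k_\delta}.$$

Also, $PL_\alpha\psi_i=0$ unless $Pt_i\ne0$. Over the instruments with $Pt_i\neq0$, a geometric sum gives $\sum\omega_i/h(\omega_i)\le Cj_s^{-2b_\delta}$. Multiplying the two bounds proves (a).

(b) Take $\alpha=j_s^{-2k_\delta}$, and keep only the basic instrument of index $J$ in (A.6). This gives

$$V_{\rm ch}(j_s)\ge C^{-1}J^{-2k_\delta-2b_\delta}\langle(\alpha+A)^{-1}e_J,e_{j_s}\rangle^2.$$

Form the Schur complement of $\alpha+A$ on the coordinates $j_0,\dots,j_s$, and normalize it in the same way as $M$. The resulting matrix $M'$ is positive definite and tridiagonal. It has the same off-diagonal entries as $M$, and $M'_{ii}\le1+M_{ii}$. By the cofactor formula, the inner product above has absolute value

$$(Jj_s)^{k_\delta}\prod_{i<s}|M_{i,i+1}|\big/\det M'.$$

Hadamard's inequality $\det M'\le\prod_i M'_{ii}$ proves (b).

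(c) Work on the span of the chain, and put $W=D^{-k_\delta-b_\delta}$. The definition of a chain gives $\sum_i\omega_ih(\omega_i)^{-2}t_i\otimes t_i\le CW^2$. Hence $V_{\rm ch}\le C\|(\alpha+A)^{-1}W\|_{\rm HS}^2$.

Let $\Delta$ be the diagonal part of $\alpha+A$. Then $(\alpha+A)\Delta^{-1}W=W(I+Z)$, where $Z$ vanishes except for the entries

$$Z_{ss'}=\Big(\frac{j_s}{j_{s'}}\Big)^{b_\delta}\frac{M_{ss'}}{M_{s's'}+\alpha j_{s'}^{2k_\delta}},\qquad|s-s'|=1.$$

These entries are at most $1/4$ in absolute value, so $\|Z\|\le1/2$. Therefore

$$V_{\rm ch}\le C\|\Delta^{-1}W\|_{\rm HS}^2\le C\sum_sj_s^{2a}\min(1,m/j_s)^{4k_\delta}\le C\min(m,j_N)^{2a}.\qquad\square$$

**Lemma A.4.** *Consider finite chains numbered $\ell=1,2,\dots$, with first indices $J_\ell$ and sizes $\Lambda_\ell\le\log J_\ell$. Suppose that $J_{\ell+1}$ is at least twice the last index of chain $\ell$. The resulting design is regular, and it is strictly regular if the sizes are bounded. If $V_\ell$ is the contribution of chain $\ell$, then for every weight*

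$$v(h)=\max\Big\{2a+1,\ \limsup_{\ell\to\infty}v_\ell(h)\Big\},\qquad v_\ell(h):=\sup_{m\ge J_\ell}\frac{\log V_\ell(m)}{\log m}.$$

*A single infinite chain also gives a strictly regular design, in which $V=V_{\rm ch}+O(m^{2a+1})$.*

*Proof.* The chain indices grow at least geometrically. So the summability conditions hold, and only $O(\log(1/x))$ added instruments have variance above a small number $x$. The eigenvalues of $\Omega$ therefore remain of order $j^{-2b}$.

The basic instruments give $T^*\Omega^{-\delta}T\ge D^{-2k_\delta}$, with equality off the chains. On each chain, $T^*\Omega^{-\delta}T\le\Lambda^{O(1)}D^{-2k_\delta}$, uniformly in $\delta\in[0,1]$. This proves the regularity claims.

Coordinates off the chains contribute at most a constant times

$$\sum_jj^{2a}\min(1,m/j)^{4k_\delta}\lesssim m^{2a+1}.$$

By Lemma A.3(a), the chains with $J_\ell>m$ contribute at most $m^{2a+o(1)}$ in total. There are $O(\log m)$ other chains, and any fixed finite chain has a bounded contribution. This proves the upper bound on $v(h)$. The lower bound follows from Lemma A.1 and $V\ge V_\ell$. $\square$

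We now define a chain *tuned to* $\delta^\circ\in[0,\delta^*)$, with a parameter $\mu\ge2$. Attach to every $s$ the two instruments

$$\big(\mu j_s^{-2b},\ \mu^{\delta^\circ/2}j_s^{-k}e_{j_s}\big),\qquad\big(\mu^{-1}j_s^{-2b},\ \mu^{-\delta^\circ/2}j_s^{-k}e_{j_s}\big).$$

For $s<N$, also attach the connecting instrument

$$\big(j_s^{-2b},\ j_s^{-k}(e_{j_s}+q^{-k_{\delta^\circ}}e_{j_{s+1}})\big). \tag{A.7}$$

This chain has size $\max(q,\mu)$.

**Lemma A.5.** *Given $\eta\in(0,1)$ and $\bar c\ge1$, there are $q$, $\mu$ and $\eta'\in(0,\eta)$ such that the following hold for all $\delta^\circ$, $J$, $N$ and all weights of order $\delta$ with $c_h\le\bar c$.*

*(a) If $|\delta-\delta^\circ|\ge\eta$, then $V_{\rm ch}(m)\le C\min(m,j_N)^{2a}$.*

*(b) If $|\delta-\delta^\circ|\le\eta'$, then $V_{\rm ch}(j_s)\ge C^{-1}J^{-2b_\delta}j_s^{2k_\delta-\eta}$ for every $s$.*

*Proof.* Put $d=\delta-\delta^\circ$. For $h(x)=x^\delta$,

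$$M_{s,s+1}=q^{-bd},\qquad M_{ss}=1+\mu^d+\mu^{-d}+\mathbf 1_{s<N}+q^{-2bd}\mathbf 1_{s>0}.$$

For a general weight, each term is multiplied by a number between $1/\bar c$ and $\bar c$.

Choose $q$ with $q^\eta\ge(20\bar c^2)^2$. Next choose $\mu$ with $\mu^\eta\ge4\bar c^2q^{2b}$. Finally choose $\eta'$ with $\mu^{\eta'}\le2$ and $q^{b\eta'}\le2$.

If $|d|\ge\eta$, then $M_{s,s+1}\le\bar cq^b$ and $M_{ss}\ge4\bar cq^{2b}$, so Lemma A.3(c) applies. If $|d|\le\eta'$, then $M_{s,s+1}\ge1/(2\bar c)$ and $1+M_{ss}\le10\bar c$. The ratio of products in Lemma A.3(b) is then at least $C^{-1}q^{-\eta s}\ge C^{-1}j_s^{-\eta}$. $\square$

### A.3 Proof of Theorem 3.1 and Corollary 3.1

*Necessity.* The bounds come from Theorem 2.1. For $h(x)=x^\delta$, the operator $\Gamma^{1/2}=\Omega^{(1-\delta)/2}$ is continuous in $\delta\in[0,\delta^*)$ in Hilbert–Schmidt norm, and so is $K=\Gamma^{1/2}T_1$. Hence $\log V(m)/\log m$ is continuous in $\delta$ for each integer $m\ge2$. Truncate these functions to $[2a+1,2k_\delta]$ and apply the decreasing map $v\mapsto2p/(2p+v)$. The lower limit of the resulting sequence is the profile.

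*Sufficiency.* By the same truncation and change of variable, it is enough to realize

$$v(x^\delta)=\limsup_{\nu\to\infty}f_\nu(\delta),$$

where the $f_\nu$ are continuous and $2a+1\le f_\nu(\delta)\le2k_\delta$. For $\nu\ge2$, set

$$I_\nu=[0,(1-1/\nu)\delta^*],\qquad\lambda_\nu(\delta)=\max\Big\{\frac1\nu,\ \frac{2k_\delta-f_\nu(\delta)}{2b_\delta}\Big\}\in(0,1).$$

Choose $\eta\le1/\nu$ so that $\lambda_\nu$ varies by at most $1/\nu$ between points of $I_\nu$ at distance at most $\eta$. Take $q,\mu,\eta'$ from Lemma A.5 with $\bar c=1$, and choose a finite $\eta'$-net in $I_\nu$.

For each point $\delta^\circ$ of the net, form a chain tuned to $\delta^\circ$. With $\lambda=\lambda_\nu(\delta^\circ)$, let $N$ be the largest integer such that $j_N^\lambda\le J$. Then $J\le(qj_N)^\lambda$. The size of the chain does not depend on $J$. So for $J$ large enough, Lemmas A.3(a) and A.5 give, uniformly in $\delta$,

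$$\begin{aligned}
v_\ell(x^\delta)&\le2k_\delta-2\lambda b_\delta+\eta&&\text{for all }\delta,\\
v_\ell(x^\delta)&\le2a+\eta&&\text{if }|\delta-\delta^\circ|\ge\eta,\\
v_\ell(x^\delta)&\ge2k_\delta-2\lambda b_\delta-2\eta&&\text{if }|\delta-\delta^\circ|\le\eta'.
\end{aligned}$$

The maximum of $v_\ell(x^\delta)$ over this finite group of chains is therefore $f_\nu(\delta)+O(1/\nu)$ on $I_\nu$. The implied constant depends only on $b$.

Place the groups for $\nu=2,3,\dots$ one after another, taking each first index large enough for these bounds and for Lemma A.4. Every $\delta<\delta^*$ lies in $I_\nu$ for all large $\nu$. Lemma A.4 proves (a).

For (b), take $f_\nu=2p/r-2p$. Fix a large $\nu$ and repeat the corresponding group infinitely often. The sizes are bounded, so the design is strictly regular. Its profile is within $O(1/\nu)$ of $r$ on $I_\nu$. $\square$

*Proof of the corollary.* Apply Theorem 3.1(a) to the lower limit of the functions $r_+-(r_+-r_-)g_\nu$. For the first profile, take $g_\nu(\delta)=\min(1,\nu\delta)$. For the second, take

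$$g_\nu(\delta)=\min\{1,2(\nu+1)d_\nu\},\qquad d_\nu=\operatorname{dist}(\nu!\,\delta,\mathbb Z).$$

If $\delta$ is rational, then $g_\nu(\delta)=0$ eventually. If $g_\nu(\delta)<1$, then $d_{\nu+1}=(\nu+1)d_\nu$. For irrational $\delta$ this cannot hold for all large $\nu$, since $0<d_\nu\le1/2$. Hence $\limsup g_\nu(\delta)=1$. $\square$

### A.4 Proof of Proposition 4.1 and Theorem 4.1

When $h_0$ and $h_1$ have the same order $\delta$, their ratio $g=h_1/h_0$ is bounded above and away from zero. A *junction* at position $s$, with variances $x$ and $x'$, is the pair of instruments

$$\Big(x,\ \sqrt{h_0(x)}\,\big(j_s^{-k_\delta}e_{j_s}+j_{s+1}^{-k_\delta}e_{j_{s+1}}\big)\Big),\qquad\Big(x',\ \sqrt{h_0(x')}\,\big(j_s^{-k_\delta}e_{j_s}-j_{s+1}^{-k_\delta}e_{j_{s+1}}\big)\Big).$$

If no other instrument connects the two positions, then

$$M_{s,s+1}=0\ \text{ under }h_0,\qquad M_{s,s+1}=\frac1{g(x)}-\frac1{g(x')}\ \text{ under }h_1. \tag{A.8}$$

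The contribution of a junction to the diagonal of $M$ is bounded independently of $q$.

*Proof of the proposition.* Fix a small $\eta_0>0$. We use one infinite chain, with $J=2$.

If $\delta_0\ne\delta_1$, tune the chain to $\delta_1$ and apply Lemma A.5 with accuracy $\eta_0\le|\delta_0-\delta_1|$.

In the periodic case the orders agree, and we put a junction at every position. Choose $x$ and $x'$ where $g$ is largest and smallest, within one multiplicative period of $j_s^{-2b}$. Under $h_0$ the matrix $M$ is diagonal, so Lemma A.3(c) applies. Under $h_1$, the numbers $|M_{s,s+1}|$ are bounded below and the $M_{ss}$ are bounded above, independently of $q$. For large $q$, the ratio of products in Lemma A.3(b) is thus at least a constant times $j_s^{-\eta_0}$.

In both cases the design is strictly regular and $v(h_0)=2a+1$. Under $h_1$, we have $V(j_s)\gtrsim j_s^{2k_{\delta_1}-\eta_0}$ for all $s$. By monotonicity, $V(m)\gtrsim m^{2k_{\delta_1}-\eta_0}$ for all $m\geq 2$. In particular $2k_{\delta_1}-\eta_0\le v(h_1)\le2k_{\delta_1}$, and (A.5) gives

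$$R_n(h_1)\ge n^{-(2p+\eta_0)/(2p+2k_{\delta_1}-\eta_0)-o(1)}.$$

Taking $\eta_0$ small enough proves the proposition. $\square$

*Proof of Theorem 4.1(a).* Multiplying a weight by a constant only rescales $\alpha$ in $V$. We may therefore take $c=1$ in (4.1).

Let $K$, $\Gamma$ and $L_\alpha$ refer to $h_0$, and write $g$ also for $g(\Omega)$. Denote the two variances by $V_0$ and $V_1$. Then $V_1=\|L'_\alpha\Gamma^{1/2}\|_{\rm HS}^2$, where

$$L'_\alpha=(\alpha+K^*g^{-1}K)^{-1}K^*g^{-1}=K^*(\alpha g+KK^*)^{-1}.$$

The resolvent identity gives

$$L_\alpha-L'_\alpha=L_\alpha(g-I)\,\alpha(\alpha g+KK^*)^{-1},$$

and $\|\alpha(\alpha g+KK^*)^{-1}\|\lesssim1$.

By (4.1), $(g-I)^2\lesssim\Gamma^{1-\varepsilon}$ for every $\varepsilon\in(0,1)$. Hölder's inequality in the eigenbasis of $\Gamma$ yields

$$\|L_\alpha(g-I)\|\lesssim\|L_\alpha\Gamma^{(1-\varepsilon)/2}\|\le\|L_\alpha\Gamma^{1/2}\|^{1-\varepsilon}\|L_\alpha\|^\varepsilon.$$

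Since $\operatorname{tr}\Gamma<\infty$, it follows that

$$V_1(m)\lesssim V_0(m)+V_0(m)^{1-\varepsilon}m^{2\varepsilon k_\delta}.$$

Letting $\varepsilon\downarrow0$ gives $v(h_1)\le v(h_0)$. By symmetry the two are equal, and Theorem 2.1 applies.

*Proof of Theorem 4.1(b).* By symmetry, it suffices to find a strictly regular design with $v(h_1)>v(h_0)$. Different orders are covered by Proposition 4.1, so suppose that both orders equal $\delta$.

If the oscillation of $1/g$ on $[x/2,x]$ were $O(x^\theta)$ for every $\theta<(1-\delta)/2$, summing over dyadic intervals would give (4.1). Hence there are a $\theta\in(0,(1-\delta)/2)$ and points $x_\ell\to0$, $x'_\ell\in[x_\ell/2,x_\ell]$ such that

$$|1/g(x_\ell)-1/g(x_\ell')|\ge x_\ell^\theta.$$

We have $2b\theta<b_\delta$ and $2b_\delta>1$. We can therefore choose $\lambda\in(0,1)$, and then $\eta>0$, so small that

$$2a+1<2k_\delta-2\lambda b_\delta<2k_\delta-2\lambda(\lambda b_\delta+2b\theta)-\eta. \tag{A.9}$$

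Fix an integer $q$, to be chosen below, and put $X_\ell=x_\ell^{-1/(2b)}$. The indices of chain $\ell$ are consecutive powers of $q$. Its first index $J$, an intermediate index $j_s$ and its last index $j_N$ are within a factor $q$ of $X_\ell^\lambda$, $X_\ell$ and $X_\ell^{1/\lambda}$, respectively.

At position $s$, put a junction with variances $x_\ell$ and $x'_\ell$. At every other position before $N$, put the connecting instrument (A.7) with $\delta^\circ=\delta$. The sizes of these chains are bounded. After passing to a subsequence, Lemma A.4 applies and the design is strictly regular.

Under $h_0$, (A.8) splits each chain into two invariant segments. In both, the first index is at least a constant times the $\lambda$-th power of the last. Lemmas A.3(a) and A.4, with the first inequality in (A.9), give

$$v(h_0)\le2k_\delta-2\lambda b_\delta.$$

Under $h_1$, the off-diagonal entry at the junction has absolute value at least $x_\ell^\theta$. The other entries $M_{i,i+1}$ are bounded below and the diagonal entries are bounded above, independently of $q$. For $q$ large enough, Lemma A.3(b) gives

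$$V_\ell(j_N)\gtrsim J^{-2b_\delta}\,x_\ell^{2\theta}\,j_N^{2k_\delta-\eta}.$$

Since $J\asymp j_N^{\lambda^2}$ and $x_\ell\asymp j_N^{-2b\lambda}$, we obtain

$$v(h_1)\ge2k_\delta-2\lambda(\lambda b_\delta+2b\theta)-\eta.$$

By (A.9), $v(h_1)>v(h_0)$. Theorem 2.1 then gives $r(h_1)<r(h_0)$. $\square$
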